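# A SHORT PROOF OF FALSE DISCOVERY RATE CONTROL FOR DIFFERENCE AND SIMILARITY TESTS ON MULTIPLE GAUSSIAN GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

Liu (2017) proposed a two-stage procedure for finding the differential and the similar edges of several high-dimensional Gaussian graphical models, and proved that each stage controls the false discovery rate asymptotically. We give a short, self-contained proof of both theorems. After linearization, any two test statistics are functions of $4\times4$ Wishart matrices. A Taylor expansion of the Wishart density replaces them by Gaussian vectors, and one hypercontractive inequality bounds their joint probabilities. The outcome is a counting inequality for arbitrary Borel sets, which serves both stages. No moderate deviation theorem and no tail expansion for weighted chi-squared variables is needed, and one restriction on the sparsity exponent is removed.

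*MSC 2010 subject classifications:* 62H12, 62H15.

*Keywords and phrases:* false discovery rate, Gaussian graphical model, hypercontractivity, partial correlation, Wishart density.

## 1. Introduction

A Gaussian graphical model (GGM) joins two variables by an edge when their partial correlation is nonzero. If the same $p$ variables are observed under $K\ge2$ conditions, one would like to know which edges change in strength and which are shared.

To fix notation, suppose that we have $K$ independent samples, the $k$th consisting of $n_k$ independent copies of $X^{(k)}\sim N(\mu^{(k)},\Sigma^{(k)})$. Write $\Sigma^{(k)}=(\sigma_{ij,k})$ and $\Omega^{(k)}=(\Sigma^{(k)})^{-1}=(\omega_{ij,k})$. Let $\mathcal E=\{(i,j):1\le i<j\le p\}$. The partial correlation of $e=(i,j)$ under condition $k$ is $\rho_{e,k}=-\omega_{ij,k}/\sqrt{\omega_{ii,k}\omega_{jj,k}}$. Put

$$\mathcal N_1=\{e:\rho_{e,1}=\cdots=\rho_{e,K}\},\qquad \mathcal N_2=\{e:\rho_{e,1}=\cdots=\rho_{e,K}=0\}.$$

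The procedure of Liu (2017) first tests $e\in\mathcal N_1$ for every pair, and then tests $e\in\mathcal N_2$ for the pairs not yet rejected. His main results, Theorems 3.1 and 3.2 there, state that both stages asymptotically control the false discovery proportion (FDP) and the false discovery rate (FDR).

The original proof, which is the only one we know, extends the method of Liu (2013) and Liu and Shao (2014). It uses Zolotarev's (1961) expansion for weighted chi-squared laws, together with seven moderate deviation estimates whose proofs are placed in a supplement. Three of these concern the first statistic, three concern the second, and one concerns their joint law. More recent work treats exactly Gaussian statistics under stronger dependence. Shang and Guo (2026) combine Hermite expansions with a dyadic grid of thresholds, and Wei (2026) proves a maximal inequality that covers chi-squared statistics under arbitrary correlation. Those bounds exceed the nominal level, so they do not give the theorems considered here.

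Our proof replaces the seven estimates by two lemmas in which the shape of the rejection region plays no role.

* Two linearized statistics involve at most four nodes, so they are linear functions of $K$ independent $4\times4$ Wishart matrices. Comparing densities gives a Gaussian approximation with small relative error for all Borel sets at once (Lemma 5.1).
* If two standard Gaussian vectors have correlation at most $\psi$, then both fall in a given set of measure $u$ with probability at most $u^{2/(1+\psi)}$ (Lemma 5.2). This bound has no constant factor, so it covers the nearly independent pairs of statistics as well as the correlated ones.

We also show that, after a negligible set of pairs is discarded, distinct statistics are never much more correlated than the largest partial correlation (Lemma 5.3). This reduces one of the three classes of index quadruples in the original proof to the diagonal, and makes its assumption $\xi<1/3$ unnecessary.

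Several ingredients are borrowed. From Liu (2013, 2017) we take the linearization, the plan of controlling null counts by second moments on a grid, the first moment bound for the discarded pairs, and the observation that the two stages are asymptotically independent. The expansion of the Wishart density around a Gaussian density appears in Jiang and Li (2015), Bubeck et al. (2016), Rácz and Richey (2016) and Ouimet (2021). Lemma 5.2 is a case of Nelson's (1973) inequality, and the proof we include is Neveu's (1976). Our contribution is to combine these tools, with Lemma 5.3, into one counting inequality (Proposition 3.2) from which both theorems follow.

Section 2 recalls the procedure, Section 3 states the results, and Section 4 comments on their scope. All proofs are in Section 5. Throughout, $K$ is fixed and

$$n=n_1+\cdots+n_K,\qquad N=|\mathcal E|=p(p-1)/2,\qquad L=\log p.$$

Limits are taken as $(n,p)\to\infty$, and "with high probability" means with probability tending to one. The letters $c,C$ denote positive constants that depend only on $K$ and the constants in the assumptions. We write $|\cdot|_1$ and $\|\cdot\|$ for the $l_1$ and Euclidean norms, $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\zeta$ for a random vector with law $\nu=N(0,I_K)$.

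## 2. Methodology

This section restates the procedure of Liu (2017) in terms of p-values.

Consider one sample and suppress $k$. Let $\hat\Sigma$ be the sample covariance matrix, with divisor $n_k$. Let $\beta_j\in\mathbb R^p$ hold the coefficients of the regression of $X_j$ on the other variables, so that $\beta_j(i)=-\omega_{ij}/\omega_{jj}$ for $i\ne j$ and $\beta_j(j)=0$. The initial estimators $\hat\beta_j$, with $\hat\beta_j(j)=0$, are arbitrary subject to

$$\max_j|\hat\beta_j-\beta_j|_1=O_{\mathsf P}(a_{n1}),\tag{2.1}$$

$$\min\Big\{\lambda_{\max}(\Sigma)\max_j\|\hat\beta_j-\beta_j\|^2,\ \max_j(\hat\beta_j-\beta_j)^\top\hat\Sigma(\hat\beta_j-\beta_j)\Big\}=O_{\mathsf P}(a_{n2}^2).\tag{2.2}$$

Let $\hat r_{ij}$ be the sample covariance, with divisor $n_k$, of the residuals $X_i-\hat\beta_i^\top X$ and $X_j-\hat\beta_j^\top X$. For $e=(i,j)$ define

$$T_e^{(k)}=\frac{\hat r_{ij}+\hat r_{ii}\hat\beta_j(i)+\hat r_{jj}\hat\beta_i(j)}{\sqrt{\hat r_{ii}\hat r_{jj}}},\qquad \hat\rho_{e,k}=T_e^{(k)}I\big\{|T_e^{(k)}|\ge2\sqrt{L/n_k}\big\}.\tag{2.3}$$

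### 2.1. Structural difference estimation

The first stage tests all pairs in $\mathcal I_1=\mathcal E$. Its statistic $Y_{e,1}\ge0$ and the associated seminorm $q_1$ on $\mathbb R^K$ are given by

$$Y_{e,1}^2=\sum_{k<l}\frac{(T_e^{(k)}-T_e^{(l)})^2}{(1-\hat\rho_{e,k}^2)^2/n_k+(1-\hat\rho_{e,l}^2)^2/n_l},\qquad q_1(z)^2=\sum_{k<l}\frac{(z_k/\sqrt{n_k}-z_l/\sqrt{n_l})^2}{1/n_k+1/n_l}.\tag{2.4}$$

The following definitions apply to both stages $s=1,2$. Put

$$G_s(t)=\mathsf P(q_s(\zeta)\ge t),\qquad \Lambda_s=\max_{\|z\|=1}q_s(z)^2,\qquad \pi_{e,s}=G_s(Y_{e,s}).$$

At threshold $u$, the numbers of rejections and of false rejections are

$$M_s(u)=\#\{e\in\mathcal I_s:\pi_{e,s}\le u\},\qquad V_s(u)=\#\{e\in\mathcal I_s\cap\mathcal N_s:\pi_{e,s}\le u\}.$$

Let $J=[\Phi(-1),\Phi(1)]$, with length $|J|$. Efron's (2007) correction factor is

$$\kappa_s(u)=\Big(1+|A_s|\frac{|t|\varphi(t)}{\sqrt2\,u}\Big)^{-1},\qquad A_s=\frac{|J|-|\mathcal I_s|^{-1}\#\{e\in\mathcal I_s:\pi_{e,s}\in J\}}{\sqrt2\,\varphi(1)},\tag{2.5}$$

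where $t=\Phi^{-1}(1-u)$. For a fixed level $0<\alpha_s<1$, the corrected Benjamini and Hochberg (1995) threshold is

$$\hat u_s=\sup\big\{u\in(0,1):\ |\mathcal I_s|\,u\le\alpha_s\kappa_s(u)\,(M_s(u)\vee1)\big\}.\tag{2.6}$$

Stage $s$ rejects the pairs $e\in\mathcal I_s$ with $\pi_{e,s}\le\hat u_s$. We write $\hat{\mathcal A}_1$ for the set rejected at the first stage.

### 2.2. Structural similarity estimation

The second stage uses the random index set $\mathcal I_2=\mathcal E\setminus\hat{\mathcal A}_1$ and

$$Y_{e,2}=\frac{|\sum_kn_kT_e^{(k)}|}{\sqrt{\sum_kn_k(1-\hat\rho_{e,k}^2)^2}},\qquad q_2(z)=|w^\top z|,\qquad w=\big(\sqrt{n_k/n}\big)_{k\le K}.\tag{2.7}$$

Thus $G_2=2-2\Phi$ on $[0,\infty)$ and $\Lambda_2=1$. If $\mathcal I_2$ is empty, nothing is rejected.

In the notation of Liu (2017), $q_1(\zeta)$ is the norm of a $N(0,\mathbf D)$ vector, so $G_1=1-\Psi_0$ and $\Lambda_1=\lambda_1$. His z-values are $\Phi^{-1}(1-\pi_{e,s})$ and his thresholds are $\hat t_s=\Phi^{-1}(1-\hat u_s)$. His factors $A(\hat t_1)$ and $A'(\hat t_2)$ are $\kappa_1(\hat u_1)$ and $\kappa_2(\hat u_2)$. The rejected sets are therefore the same as his.

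## 3. Theoretical results

We work under two conditions.

**(C1).** There are constants $c_0,c_1,c_2,r>0$ and $0<\rho<1$ such that $p\le n^r$ and, for all indices, $\sigma_{ii,k}\le c_0$, $\omega_{ii,k}\le c_0$, $|\rho_{e,k}|\le\rho$ and $c_1\le n_k/n_l\le c_2$.

**(C2).** There are constants $\gamma>0$ and $0<\xi<(1-\rho)/(1+\rho)$ such that, uniformly in $i$ and $k$, node $i$ belongs to $O(p^\xi)$ pairs $e$ with $|\rho_{e,k}|\ge L^{-3-\gamma}$. The set $\mathcal H_1=\mathcal E\setminus\mathcal N_2$ has $o(p^2/L)$ elements.

These are Liu's conditions, with the bound $p\le n^r$ moved from his theorems into (C1). He also requires $\xi<1/3$ and a gap below the largest eigenvalue of $\mathbf D$. We need neither.

The initial estimators are assumed to satisfy

$$a_{n1}=o(1/L),\qquad a_{n2}=o((nL)^{-1/4}).\tag{3.1}$$

For exact convergence to the nominal level we use the stronger rates

$$a_{n1}=o(L^{-3/2}),\qquad a_{n2}=o((nL^2)^{-1/4}).\tag{3.2}$$

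Set $\Delta=a_{n1}\sqrt L+a_{n2}^2\sqrt n+L/\sqrt n$. Then $\Delta=o(L^{-1/2})$ under (3.1), and $\Delta=o(1/L)$ under (3.2).

The Gaussian vector $\mathrm{diag}(\Omega^{(k)})^{-1/2}\Omega^{(k)}X^{(k)}$ has a covariance matrix $R=R^{(k)}$ with $R_{ii}=1$ and $R_{ij}=-\rho_{e,k}$ for $e=(i,j)$. Let $S=S^{(k)}$ be its sample covariance matrix, with divisor $n_k$. Define $Z_e=(Z_{e,1},\dots,Z_{e,K})$ by

$$Z_{e,k}=\frac{n_k}{\sqrt{n_k-1}}\cdot\frac{S_{ij}-R_{ij}(S_{ii}+S_{jj})/2}{1-R_{ij}^2}.\tag{3.3}$$

The first proposition is Liu's linearization, which we prove again for completeness.

**PROPOSITION 3.1.** *Under (C1) and (3.1), $\max_e\|Z_e\|=O_{\mathsf P}(\sqrt L)$ and*

$$\max_{e,k}\Big|\frac{\sqrt{n_k}\,(T_e^{(k)}-\rho_{e,k})}{1-\rho_{e,k}^2}-Z_{e,k}\Big|=O_{\mathsf P}(\Delta).$$

The second contains everything that we need to know about dependence between the tests.

**PROPOSITION 3.2.** *Assume (C1) and (C2), and let $n$ and $p$ be large. For every nonrandom $\mathcal J\subseteq\mathcal E$ with $|\mathcal J|\ge N/2$, every Borel set $B\subseteq\mathbb R^K$ with $\nu(B)>0$, and every $0<x\le1$,*

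$$\mathsf P\Big(\Big|\frac{\#\{e\in\mathcal J:Z_e\in B\}}{|\mathcal J|\,\nu(B)}-1\Big|>x\Big)\le\frac C{x^2}\Big(\frac1{N\nu(B)}+\frac1{L^{2+\gamma}}\Big).$$

### 3.1. FDR control results

Define $\mathrm{FDP}_s=V_s(\hat u_s)/(M_s(\hat u_s)\vee1)$ and $\mathrm{FDR}_s=\mathsf E[\mathrm{FDP}_s]$. For a constant $\theta$, the sets of strong signals at the two stages are

$$\mathcal D_1=\Big\{e:\sum_{k<l}\frac{(\rho_{e,k}-\rho_{e,l})^2}{(1-\rho_{e,k}^2)^2/n_k+(1-\rho_{e,l}^2)^2/n_l}\ge\theta^2\Lambda_1L\Big\},$$

$$\mathcal D_2=\big\{e\in\mathcal N_1:|\rho_{e,1}|\ge\theta\sqrt{L/n}\big\}.$$

**THEOREM 3.1.** *Assume (C1), (C2) and (3.1), and let $|\mathcal D_1|\to\infty$ for some $\theta>2$. Then the following hold with $s=1$.*

*(i) $\mathrm{FDP}_s=\alpha_s\kappa_s(\hat u_s)+o_{\mathsf P}(1)$. In particular, $\mathsf P(\mathrm{FDP}_s\le\alpha_s+\varepsilon)\to1$ for every $\varepsilon>0$, and $\limsup\mathrm{FDR}_s\le\alpha_s$.*

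*(ii) If (3.2) also holds, then $\kappa_s(\hat u_s)\to1$ and $\mathrm{FDP}_s\to\alpha_s$ in probability, and $\mathrm{FDR}_s\to\alpha_s$.*

**THEOREM 3.2.** *Assume (C1), (C2) and (3.1), and let $|\mathcal D_2|\to\infty$ for some $\theta>2$. Then (i) and (ii) hold with $s=2$.*

These statements contain Theorems 3.1 and 3.2 of Liu (2017). As in that paper, the second theorem places no condition on $\mathcal D_1$.

## 4. Discussion

The bound $p\le n^r$ is used only to ensure that

$$L^2=o(\sqrt n),\qquad n^{-1/4}=O(L^{-2-\gamma}),\qquad \exp(-cn^{1/6})=O(n^{-1/4}p^{-4}).$$

Condition (C2) remains true when $\gamma$ is decreased, so we may take $\gamma\le1/4$. The same proof then works whenever $\log p\le n^{1/9}$.

The proof of Lemma 5.1 depends on the observations being Gaussian. For other models, one would have to return to a general moderate deviation theorem, such as those of Fang and Koike (2022). We do not revisit the power results of Liu (2017).

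## 5. Proof

We first deduce the theorems from the propositions, and then prove the propositions. The four lemmas in Section 5.4 do not depend on the earlier subsections.

Besides Itô's formula, we use three textbook facts.

**(F1)** The centered scatter matrix of $m+1$ independent $N(\mu,\Sigma)$ vectors has the Wishart law $W(m,\Sigma)$. This is the law of $\sum_{a\le m}y_ay_a^\top$ for independent $y_a\sim N(0,\Sigma)$. For $m\ge4$, the law $W(m,I_4)$ has density proportional to $(\det W)^{(m-5)/2}\exp(-\operatorname{tr}W/2)$ on the positive definite matrices (Anderson, 2003, Section 7.2).

**(F2)** If $(y_a,\tilde y_a)$, $a\le m$, are i.i.d. centered Gaussian pairs with bounded variances, then

$$\mathsf P\Big(\Big|\frac1m\sum_{a\le m}y_a\tilde y_a-\mathsf Ey_1\tilde y_1\Big|>x\Big)\le2\exp(-cmx^2),\qquad0<x\le1.$$

This is Bernstein's inequality (Vershynin, 2018, Sections 2.7 and 2.8).

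**(F3)** For $t\ge0$, $\varphi(t)/(1+t)\le1-\Phi(t)\le\exp(-t^2/2)$.

### 5.1. Proof of Theorems 3.1 and 3.2

Note that $\mathcal N_2\subseteq\mathcal N_1$ and that, by (C2), each of these sets omits only $o(N/L)$ pairs.

*Step 1. Passing to $Z_e$.* By Proposition 3.1 and (2.3), $\max_{e,k}|\hat\rho_{e,k}-\rho_{e,k}|=O_{\mathsf P}(\sqrt{L/n})$. Replacing $\hat\rho_{e,k}$ by $\rho_{e,k}$ in (2.4) and (2.7) therefore multiplies $Y_{e,s}$ by $1+O_{\mathsf P}(\sqrt{L/n})$, uniformly in $e$. Now insert the expansion of Proposition 3.1. The terms $\rho_{e,k}$ in the numerators cancel or vanish on $\mathcal N_s$. On $\mathcal D_s$ we separate them by the triangle inequality. Since $\sqrt{L/n}\cdot\sqrt L\le\Delta$, we obtain

$$Y_{e,s}=q_s(Z_e)+O_{\mathsf P}(\Delta)\quad\text{uniformly on }\mathcal N_s,\tag{5.1}$$

$$Y_{e,s}\ge\theta\sqrt{\Lambda_sL}-C\|Z_e\|-O_{\mathsf P}(\Delta)\quad\text{uniformly on }\mathcal D_s.\tag{5.2}$$

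Put $U_{e,s}=G_s(q_s(Z_e))$. By (5.1), Lemma 5.4(ii) and $\max_e\|Z_e\|=O_{\mathsf P}(\sqrt L)$,

$$\max_{e\in\mathcal N_s}\Big|\log\frac{\pi_{e,s}}{U_{e,s}}\Big|=O_{\mathsf P}(\Delta\sqrt L)=o_{\mathsf P}(1),\qquad\max_{e\in\mathcal N_s}|\pi_{e,s}-U_{e,s}|=O_{\mathsf P}(\Delta).\tag{5.3}$$

*Step 2. Counting false rejections.* Let $d\to\infty$ be any nonrandom sequence with $d\le N$. Let $(B_u)_{0<u\le1}$ be an increasing family of nonrandom Borel sets with $\nu(B_u)=bu$, where $b>0$ is fixed.

Fix $x\in(0,1)$ and apply Proposition 3.2 to $\mathcal N_s$ and $B_u$ at all levels $u=1,(1+x)^{-1},(1+x)^{-2},\dots$ that are at least $d/(2N)$. There are $O(L)$ such levels, and the sum of $1/(Nu)$ over them is $O(1/d)$. The exceptional events thus have total probability $O(1/d+L^{-1-\gamma})\to0$. Every $u\in[d/N,1]$ lies between two consecutive levels, the count is monotone in $u$, and $x$ is arbitrary. Hence

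$$\sup_{d/N\le u\le1}\Big|\frac{\#\{e\in\mathcal N_s:Z_e\in B_u\}}{bNu}-1\Big|=o_{\mathsf P}(1).\tag{5.4}$$

We claim that, for every such $d$ and for $s=1,2$,

$$\sup_{d/N\le u\le1}\Big|\frac{V_s(u)}{Nu}-1\Big|=o_{\mathsf P}(1).\tag{5.5}$$

Take $B_u=\{z:G_s(q_s(z))\le u\}$, which has measure $u$ by Lemma 5.4(i). Then (5.3), together with (5.4) for $d/2$, proves (5.5) for $s=1$. It also proves the upper bound for $s=2$, because restricting to $\mathcal I_2$ can only decrease a count.

For the lower bound, use (C2) to choose a nonrandom $u_0=o(1/L)$ with $Nu_0/(|\mathcal H_1|+1)\to\infty$. Since $0\le M_1-V_1\le|\mathcal H_1|$, the case $s=1$ gives $M_1(u)=(1+o_{\mathsf P}(1))Nu$ uniformly in $u\ge u_0$. As $\alpha_1\kappa_1\le\alpha_1<1$, with high probability no such $u$ satisfies the inequality in (2.6). Thus, with high probability,

$$\hat u_1\le u_0\qquad\text{and}\qquad|\hat{\mathcal A}_1|\le M_1(u_0)\le2Nu_0=o(N/L).\tag{5.6}$$

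Fix $x\in(0,1)$. By (5.3), (5.6) and $\mathcal N_2\subseteq\mathcal N_1$, with high probability

$$V_2(u)\ge\#\{e\in\mathcal N_2:\ U_{e,1}>x,\ U_{e,2}\le(1-x)u\}\qquad\text{for all }u\in(0,1].$$

By Lemma 5.4(i), the right side is a count of the kind in (5.4), with $b=(1-x)^2$. Letting $x\downarrow0$ completes the proof of (5.5). Neither (5.5) nor (5.6) has used any assumption on $\mathcal D_1$ or $\mathcal D_2$.

*Step 3. The threshold.* By (5.6) we may assume that $\mathcal I_s$ is nonempty. From (2.5) and (F3),

$$1\le1/\kappa_s(u)\le1+C|A_s|\big(1+\log(1/u)\big),\qquad|A_s|\le C.\tag{5.7}$$

So $u=1/(NL^2)$ satisfies the inequality in (2.6) for large $p$, while no $u>\alpha_s$ does. The function $\kappa_s$ is continuous, and $M_s$ is nondecreasing and right-continuous. Approaching $\hat u_s$ from both sides gives

$$|\mathcal I_s|\,\hat u_s=\alpha_s\kappa_s(\hat u_s)\,(M_s(\hat u_s)\vee1),\qquad\hat u_s\ge1/(NL^2).\tag{5.8}$$

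*Step 4. Proof of (i).* Fix $2<\theta_0<\theta$. Lemma 5.1 gives $\max_e\mathsf P(\|Z_e\|>L^{1/4})\to0$, and $\Lambda_s\ge c$ by Lemma 5.4(i). So (5.2) implies $\mathsf P(Y_{e,s}\ge\theta_0\sqrt{\Lambda_sL})\to1$ uniformly in $e\in\mathcal D_s$. On that event, for large $p$,

$$\pi_{e,s}\le\mathsf P(\|\zeta\|^2\ge\theta_0^2L)=p^{-\theta_0^2/2+o(1)}\le1/(NL^2)\le\hat u_s.$$

For $e\in\mathcal D_2\subseteq\mathcal N_1$ we also have, by (5.3), (5.6) and Lemma 5.1,

$$\mathsf P(e\notin\mathcal I_2)\le\mathsf P(U_{e,1}\le2u_0)+o(1)\to0$$

uniformly in $e$. Hence the expected fraction of $\mathcal D_s$ that stage $s$ does not reject tends to zero. By Markov's inequality, $M_s(\hat u_s)\ge|\mathcal D_s|/2$ with high probability.

Apply (5.5) with $d=|\mathcal D_s|^{1/2}$, and use $V_s(u)\le V_s(d/N)$ for $u<d/N$. With high probability,

$$|V_s(u)-Nu|\le o_{\mathsf P}(1)\,Nu+2d\qquad\text{uniformly in }0<u\le1.$$

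Set $u=\hat u_s$ and divide by $M_s(\hat u_s)\ge d^2/2$. By (5.6) and (5.8), $N\hat u_s/M_s(\hat u_s)=\alpha_s\kappa_s(\hat u_s)+o_{\mathsf P}(1)$. Therefore $\mathrm{FDP}_s=\alpha_s\kappa_s(\hat u_s)+o_{\mathsf P}(1)$. The rest of (i) follows from $\kappa_s\le1$ and $\mathrm{FDP}_s\le1$.

*Step 5. Proof of (ii).* By (i), (5.7), (5.8) and bounded convergence, it suffices to show that $A_s=o_{\mathsf P}(1/L)$. Both $\mathcal I_s$ and $\mathcal N_s$ omit $o_{\mathsf P}(N/L)$ pairs, so we may replace $\mathcal I_s$ by $\mathcal N_s$ in (2.5).

Fix $\varepsilon>0$. Let $J^-$ and $J^+$ be obtained by moving both endpoints of $J$ inward and outward, respectively, by $\varepsilon/L$. Under (3.2) we have $\Delta=o(1/L)$. So by (5.3), with high probability, the proportion of $e\in\mathcal N_s$ with $\pi_{e,s}\in J$ lies between the proportions with $U_{e,s}\in J^-$ and with $U_{e,s}\in J^+$. By Proposition 3.2 with $x=\varepsilon/L$, both of these are within $3\varepsilon/L$ of $|J|$, except with probability $O(L^2/N+L^{-\gamma})\to0$. Since $\varepsilon$ is arbitrary, $A_s=o_{\mathsf P}(1/L)$. $\square$

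### 5.2. Proof of Proposition 3.2

Write $u=\nu(B)$. We may assume $u\ge1/N\ge p^{-2}$, since otherwise the bound is trivial. Put $I_e=I\{Z_e\in B\}/u$. For pairs $e,f$, let $\psi=\max_k|\psi_k|$, where the $\psi_k$ are the correlations in Lemma 5.1. Since $p^{-4}\le u^2$, Lemmas 5.1 and 5.2 give

$$\mathsf EI_e=1+O(n^{-1/4}),\qquad\mathsf EI_eI_f\le(1+Cn^{-1/4})\,u^{-2\psi/(1+\psi)}\le(1+Cn^{-1/4})\,p^{4\psi/(1+\psi)}.\tag{5.9}$$

Let $\delta=L^{-3-\gamma}$. Write $i\sim j$ if $|R^{(k)}_{ij}|\ge\delta$ for some $k$; in particular $i\sim i$. By (C2), each $i$ is related to $O(p^\xi)$ nodes. Let $\mathcal J_0=\{(i,j)\in\mathcal J:i\not\sim j\}$. Only $O(p^{1+\xi})$ pairs have been discarded, so

$$\mathsf E\Big|\frac1{|\mathcal J|}\sum_{e\in\mathcal J\setminus\mathcal J_0}(I_e-1)\Big|\le Cp^{\xi-1}.\tag{5.10}$$

Call $e=(i,j)$ and $f=(g,h)$ in $\mathcal J_0$ *linked* if $i\sim g$ and $j\sim h$, or if $i\sim h$ and $j\sim g$. Each $e$ is linked to $O(p^{2\xi})$ pairs. If $e$ and $f$ are not linked, then both products in (5.13) have a factor of absolute value less than $\delta$, so $\psi\le C\delta$. For any distinct $e,f\in\mathcal J_0$, (5.13) and Lemma 5.3 give $\psi\le\rho+C\delta$. Since $p^{C\delta}=1+O(L^{-2-\gamma})$ and $n^{-1/4}=O(L^{-2-\gamma})$, (5.9) yields

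$$\mathsf E(I_e-1)(I_f-1)\le\begin{cases}C/u,&e=f,\\ Cp^{4\rho/(1+\rho)},&e\ne f\text{ linked},\\ CL^{-2-\gamma},&e,f\text{ not linked}.\end{cases}$$

Summing over $e,f\in\mathcal J_0$, we get

$$\mathsf E\Big(\frac1{|\mathcal J|}\sum_{e\in\mathcal J_0}(I_e-1)\Big)^2\le C\Big(\frac1{Nu}+p^{2\xi-2(1-\rho)/(1+\rho)}+L^{-2-\gamma}\Big).\tag{5.11}$$

By (C2), the exponents of $p$ in (5.10) and (5.11) are negative, so those terms are $O(L^{-2-\gamma})$. Markov's inequality, applied to both displays, finishes the proof. $\square$

### 5.3. Proof of Proposition 3.1

Fix $k$ and suppress it. Put $\tau=\sqrt{L/n}$ and $\eta=\Delta/\sqrt n=a_{n1}\tau+a_{n2}^2+\tau^2$, so that $\eta=o(\tau)$. All error terms below are uniform over matrix entries.

Let $F$ be the matrix with columns $F_j=\beta_j-\hat\beta_j$. Its diagonal is zero. By (F1), (F2) and a union bound, $\hat\Sigma=\Sigma+O_{\mathsf P}(\tau)$. Hence

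$$F_j^\top\hat\Sigma F_j\le\lambda_{\max}(\Sigma)\|F_j\|^2+O_{\mathsf P}(a_{n1}^2\tau).$$

Whichever term attains the minimum in (2.2), it follows that $\max_jF_j^\top\hat\Sigma F_j=O_{\mathsf P}(\eta)$. By the Cauchy–Schwarz inequality, $F^\top\hat\Sigma F=O_{\mathsf P}(\eta)$.

Now multiply each $X_i$ by $\sqrt{\omega_{ii}}$, and rescale the true and estimated coefficients accordingly. This does not change $T_e$, $R$ or $S$. Since $c_0^{-1}\le1/\sigma_{ii}\le\omega_{ii}\le c_0$, it preserves (2.1), the bound on $F^\top\hat\Sigma F$ and the boundedness of the variances. We may therefore assume that $\Omega=R$. Then

$$S=R\hat\Sigma R,\qquad(\hat r_{ij})=(R+F)^\top\hat\Sigma(R+F).$$

The entries of $S$ and $R\hat\Sigma$ are sample covariances between coordinates of $RX$ and $X$, which have bounded variances. So (F1) and (F2) give $S=R+O_{\mathsf P}(\tau)$ and $R\hat\Sigma=I_p+O_{\mathsf P}(\tau)$. The first relation shows that $\max_e|Z_{e,k}|=O_{\mathsf P}(\sqrt L)$. The second, with (2.1), gives

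$$\hat r_{ij}=S_{ij}+F_{ij}+F_{ji}+O_{\mathsf P}(\eta),\qquad\hat r_{ii}=S_{ii}+O_{\mathsf P}(\eta)=1+O_{\mathsf P}(\tau).$$

Write $\bar S=(S_{ii}+S_{jj})/2=1+O_{\mathsf P}(\tau)$. The entries of $F$ cancel to first order in the numerator of (2.3):

$$\hat r_{ij}-\hat r_{ii}(R_{ij}+F_{ij})-\hat r_{jj}(R_{ij}+F_{ji})=S_{ij}-2R_{ij}\bar S+O_{\mathsf P}(\eta).$$

The denominator is $\bar S+O_{\mathsf P}(\eta)$, because $\tau^2\le\eta$. Since $S_{ij}-R_{ij}\bar S=O_{\mathsf P}(\tau)$, we conclude that

$$T_e=-R_{ij}+\frac{S_{ij}-R_{ij}\bar S}{\bar S}+O_{\mathsf P}(\eta)=\rho_{e,k}+(S_{ij}-R_{ij}\bar S)+O_{\mathsf P}(\eta).$$

The result follows from (3.3) and $n_k/\sqrt{n_k-1}=\sqrt{n_k}\,(1+O(1/n))$. $\square$

### 5.4. Technical lemmas

**LEMMA 5.1.** *Assume (C1) and let $n$ be large. For any pairs $e=(i,j)$ and $f=(g,h)$, possibly equal, there is a jointly Gaussian $(\zeta,\tilde\zeta)$, with both marginals $\nu$ and cross-covariance $\mathrm{diag}(\psi_1,\dots,\psi_K)$, such that for every Borel set $B\subseteq\mathbb R^{2K}$,*

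$$\big|\mathsf P((Z_e,Z_f)\in B)-\mathsf P((\zeta,\tilde\zeta)\in B)\big|\le Cn^{-1/4}\big\{\mathsf P((\zeta,\tilde\zeta)\in B)+p^{-4}\big\}.\tag{5.12}$$

*Moreover, with $R=R^{(k)}$,*

$$\psi_k=R_{ig}R_{jh}+R_{ih}R_{jg}+O(|R_{ij}|+|R_{gh}|).\tag{5.13}$$

*Proof.* Let $\mathbb S$ be the Euclidean space of symmetric $4\times4$ matrices, with inner product $\langle H,Q\rangle=\operatorname{tr}(HQ)$. Fix $k$ and put $m=n_k-1$. Choose unit vectors $v_a\in\mathbb R^4$ with $v_a^\top v_b=R_{ab}$ for $a,b\in\{i,j,g,h\}$. By (F1), the variables $n_kS_{ab}$ have the same joint law as $v_a^\top Wv_b$, where $W\sim W(m,I_4)$. Define

$$H_k=\frac{W-mI_4}{\sqrt{2m}},\qquad Q_{e,k}=\frac{v_iv_j^\top+v_jv_i^\top-R_{ij}(v_iv_i^\top+v_jv_j^\top)}{\sqrt2\,(1-R_{ij}^2)},$$

and define $Q_{f,k}$ in the same way. The numerator of $Q_{e,k}$ has trace zero and squared norm $2(1+R_{ij}^2)^2-8R_{ij}^2=2(1-R_{ij}^2)^2$. Thus $Q_{e,k}$ is a unit vector in $\mathbb S$, and by (3.3) we may take

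$$Z_{e,k}=\langle H_k,Q_{e,k}\rangle,\qquad Z_{f,k}=\langle H_k,Q_{f,k}\rangle,$$

with $H_1,\dots,H_K$ independent.

Define $(\zeta,\tilde\zeta)$ by the same formulas, with $H=(H_1,\dots,H_K)$ replaced by a standard Gaussian vector $H^*$ in $\mathbb S^K$. Then $\psi_k=\langle Q_{e,k},Q_{f,k}\rangle$. This gives (5.13), because $Q_{e,k}=(v_iv_j^\top+v_jv_i^\top)/\sqrt2+O(|R_{ij}|)$.

It remains to compare $H$ with $H^*$. Consider a point of $\mathbb S$ with norm at most $n^{1/12}$ and eigenvalues $x_1,\dots,x_4$. By (F1) and Taylor's formula, the log density of $H_k$ at this point is a constant plus

$$\sum_{a=1}^4\Big\{\frac{m-5}2\log\Big(1+\sqrt{\frac2m}\,x_a\Big)-\sqrt{\frac m2}\,x_a\Big\}=\sum_{a=1}^4\Big\{-\frac{x_a^2}2+O\Big(\frac{|x_a|+|x_a|^3}{\sqrt m}\Big)\Big\}.$$

The remainder is $O(n^{-1/4})$. So on the ball of radius $n^{1/12}$ in $\mathbb S^K$, the ratio of the densities of $H$ and $H^*$ is $b_n(1+O(n^{-1/4}))$, where $b_n$ does not depend on the point.

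By (F2) and (F3), applied entrywise, both laws give mass at most $C\exp(-cn^{1/6})\le Cn^{-1/4}p^{-4}$ to the complement of the ball. Integrating over the ball therefore shows that $b_n=1+O(n^{-1/4})$. Splitting any event into its parts inside and outside the ball now gives (5.12). $\square$

**LEMMA 5.2** (Nelson). *Let $(\zeta,\tilde\zeta)$ be jointly Gaussian, with both marginals $\nu$ and cross-covariance $\mathrm{diag}(\psi_1,\dots,\psi_K)$, and let $\psi=\max_k|\psi_k|$. For every Borel set $B\subseteq\mathbb R^K$,*

$$\mathsf P(\zeta\in B,\ \tilde\zeta\in B)\le\nu(B)^{2/(1+\psi)}.$$

*Proof* (Neveu). Let $(\zeta_t,\tilde\zeta_t)$ be a Brownian motion, with filtration $\mathcal F_t$, whose law at time one is that of $(\zeta,\tilde\zeta)$. For $\varepsilon>0$ put

$$\Gamma_t=\varepsilon+\mathsf P(\zeta_1\in B\mid\mathcal F_t),\qquad\tilde\Gamma_t=\varepsilon+\mathsf P(\tilde\zeta_1\in B\mid\mathcal F_t).$$

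These are bounded positive martingales. For $t<1$ they are smooth functions of $(t,\zeta_t)$ and $(t,\tilde\zeta_t)$, respectively. Hence $d\Gamma_t=\Gamma_t\,y_t^\top d\zeta_t$ and $d\tilde\Gamma_t=\tilde\Gamma_t\,\tilde y_t^\top d\tilde\zeta_t$ for some adapted processes $y,\tilde y$.

Let $a=1/(1+\psi)$, so that $a(a-1)=-a^2\psi$. By Itô's formula, the drift of $(\Gamma_t\tilde\Gamma_t)^a$ is

$$a^2(\Gamma_t\tilde\Gamma_t)^a\sum_k\Big\{\psi_k\,y_{t,k}\,\tilde y_{t,k}-\frac\psi2\big(y_{t,k}^2+\tilde y_{t,k}^2\big)\Big\}\le0.$$

So this bounded process is a supermartingale, and

$$\mathsf P(\zeta\in B,\ \tilde\zeta\in B)\le\mathsf E(\Gamma_1\tilde\Gamma_1)^a\le(\varepsilon+\nu(B))^{2a}.$$

Let $\varepsilon\downarrow0$. $\square$

**LEMMA 5.3.** *Let $R$ be a correlation matrix whose off-diagonal entries are at most $\rho<1$ in absolute value. If $(i,j)$ and $(g,h)$ are distinct elements of $\mathcal E$ with $|R_{ij}|,|R_{gh}|\le\delta$, then*

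$$|R_{ig}R_{jh}+R_{ih}R_{jg}|\le\rho+\delta.$$

*Proof.* If the pairs share a node, we may assume by symmetry that $i=g$. Then $j\ne h$, and the left side is $|R_{jh}+R_{ih}R_{ij}|\le\rho+\delta$.

Suppose that the four nodes are distinct. The left side is at most $\rho^2$ unless $R_{ig}R_{jh}R_{ih}R_{jg}>0$, so assume this inequality. Write $R_{ab}=v_a^\top v_b$ with unit vectors $v_a$. Changing the sign of one vector affects neither the hypotheses, nor the left side, nor the fourfold product. By changing the signs of $v_g$, $v_h$ and then $v_j$ as needed, we can make $R_{ig}$, $R_{ih}$ and $R_{jg}$ positive, and then $R_{jh}$ is positive too. Since $xy\le\rho(x+y)/2$ for $x,y\in[0,\rho]$,

$$R_{ig}R_{jh}+R_{ih}R_{jg}\le\frac\rho2\,(v_i+v_j)^\top(v_g+v_h)\le\frac\rho2\,\|v_i+v_j\|\,\|v_g+v_h\|\le\rho(1+\delta).\qquad\square$$

**LEMMA 5.4.** *Assume (C1).*

*(i) The variables $G_1(q_1(\zeta))$ and $G_2(q_2(\zeta))$ are independent and uniform on $(0,1)$, and $c\le\Lambda_s\le C$.*

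*(ii) For $t>0$ and $s=1,2$, we have $0\le-G_s'(t)\le C\min\{1,(1+t)G_s(t)\}$.*

*Proof.* By (2.4), the kernel of the seminorm $q_1$ is the line spanned by $w$. So $q_1(\zeta)$ depends only on the projection of $\zeta$ onto $w^\perp$, and $q_2(\zeta)$ depends only on its projection onto that line. These projections are independent.

Each $q_s$ is positive on the unit sphere of the corresponding subspace, and depends on the sample sizes only through $w$, continuously. By (C1), $w$ ranges over a compact set of vectors with positive entries. Hence $c\le q_s\le C$ on that sphere.

In polar coordinates, $q_s(\zeta)=\chi\Theta$. Here $\chi$ has the chi distribution with $m$ degrees of freedom, where $m=K-1$ for $s=1$ and $m=1$ for $s=2$, and $\Theta\in[c,C]$ is independent of $\chi$. In particular $q_s(\zeta)$ has a continuous law, which proves (i).

The density $f_\chi(t)\propto t^{m-1}\varphi(t)$ is bounded. Since $t^{m-1}$ is nondecreasing, (F3) gives

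$$\frac{f_\chi(t)}{\mathsf P(\chi\ge t)}\le\frac{\varphi(t)}{1-\Phi(t)}\le1+t.$$

Inserting these two bounds in $-G_s'(t)=\mathsf E[\Theta^{-1}f_\chi(t/\Theta)]$ proves (ii). $\square$

## References

[1] Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.

[2] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B*, 57, 289–300.

[3] Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures and Algorithms*, 49, 503–532.

[4] Efron, B. (2007). Correlation and large-scale simultaneous significance testing. *Journal of the American Statistical Association*, 102, 93–103.

[5] Fang, X. and Koike, Y. (2022). From $p$-Wasserstein bounds to moderate deviations. arXiv:2205.13307.

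[6] Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *Journal of Theoretical Probability*, 28, 804–847.

[7] Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Annals of Statistics*, 41, 2948–2978.

[8] Liu, W. (2017). Structural similarity and difference testing on multiple sparse Gaussian graphical models. *Annals of Statistics*, 45, 2680–2707.

[9] Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale t-tests with false discovery rate control. *Annals of Statistics*, 42, 2003–2025.

[10] Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12, 211–227.

[11] Neveu, J. (1976). Sur l'espérance conditionnelle par rapport à un mouvement brownien. *Annales de l'Institut Henri Poincaré, Section B*, 12, 105–109.

[12] Ouimet, F. (2021). A symmetric matrix-variate normal local approximation for the Wishart distribution and some applications. arXiv:2104.04882.

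[13] Rácz, M. Z. and Richey, J. (2016). A smooth transition from Wishart to GOE. arXiv:1611.05838.

[14] Shang, Z. and Guo, W. (2026). A dimension-free bound on the FDR of the Benjamini–Hochberg procedure under slowly decaying Gaussian correlations. arXiv:2611.32898.

[15] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[16] Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

[17] Zolotarev, V. M. (1961). Concerning a certain probability problem. *Theory of Probability and Its Applications*, 6, 201–204.
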